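# On the Tuning and the Minimal Memory of Oja-Flow-Based Filters for Slowly Rotating Systems with Measurement Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether Oja's flow with time-scale parameter $\varepsilon$ stores what a filter needs to know about the past of a time-varying system. We consider symmetric drift matrices with fixed nonzero eigenvalues $\lambda_1>\dots>\lambda_n$, of which $r$ are positive, and eigenvectors that rotate at a small speed $\omega$. The unstable modes are measured by $r$ outputs between outages of length $T$. For the Oja-flow-based Kalman–Bucy filter started on the dominant subspace, the worst-case error changes from bounded to exponentially divergent when $(1-\varepsilon)\omega\mathrm e^{\lambda_1T}$ is of order one.

We then count the states needed to generate the gains of any deterministic linear filter with continuous memory dynamics and bounded error. Let $n\ge2r$ and $T=\tau\log(1/\omega)$, where $k$ eigenvalues exceed $1/\tau$ and none equals it. For small $\omega$, the least number lies between $k(n-k-r+1)$ and $k(n-k)$, even if the Oja flows with a fixed $\varepsilon<1$ are supplied for free. It equals $k(n-k)$ if $r=1$, or if $\tau\lambda_k>r$ and $n\ge3r-1$. The rank-$k$ Oja flow with $\varepsilon=1$ attains the upper bound.

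**Keywords:** Oja flow, low-rank Kalman–Bucy filter, linear time-varying systems, memory lower bounds

## 1. Introduction

The gain of the Kalman–Bucy filter [1] is generated by a Riccati equation with $n(n+1)/2$ states. These states record the past of the system's coefficients, and for large $n$ they dominate the storage cost. Low-rank filters replace them by a small Riccati equation and a subspace driven by Oja's principal component flow [2–5].

The flow has a parameter $\varepsilon\in(0,1]$. For a structured class of linear time-varying (LTV) systems, Ohki [6] showed that a small $\varepsilon$ keeps the subspace near the current dominant eigenspace, and proposed to tune $\varepsilon$ by weighing this accuracy against stiffness. However, the current eigenspace is a function of the current drift matrix. In the limit $\varepsilon\to0$, the flow remembers nothing. This suggests a question: **how much must a filter remember about the past of the system, and does an Oja flow with $\varepsilon<1$ supply any of it?**

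We study slowly rotating symmetric systems with simple eigenvalues and periodic measurement outages. Their drift matrices satisfy the five hypotheses of the tracking theorem in [6]. The answer is governed by
$$\delta:=(1-\varepsilon)\omega ,$$
where $\omega$ is the rotation speed. There are two contributions.

First, we locate the worst-case stability threshold of the filter in [6] at $\delta\mathrm e^{\lambda_1T}\asymp1$ (Theorem 5). Decreasing $\varepsilon$ improves the tracking bound but moves the filter toward divergence.

Second, we bound the memory of all deterministic linear filters with continuous memory dynamics (Theorem 6). For $\varepsilon\le1-\omega$ and $n\ge 2r$, a mode with $\delta\mathrm e^{\lambda_iT}\ll1$ costs no memory, even if it is unstable. If the other $k$ modes have $\delta\mathrm e^{\lambda_iT}\gg1$, they cost $k(n-k)$ states, up to an error of at most $k(r-1)$. In explicit ranges the count is exact. There, the flow with $\varepsilon=1$ is a smallest possible memory, and free access to flows with a fixed $\varepsilon<1$ saves no state.

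Section 2 reviews earlier work. Section 3 states and proves the theorems, Section 4 works out two examples, and Section 5 concludes. Two technical lemmas are proved in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, and $\sigma_{\min}$ is the least singular value. The standard basis vectors are $e_i$, and $\mathrm{St}(j,n)=\{U\in\mathbb R^{n\times j}:U^\top U=I\}$. We write $[I;X]$ for $I$ stacked above $X$, and call its range the graph of $X$. Inequalities between symmetric matrices are in the semidefinite order. Positive constants $c,K$ and the constants in $O(\cdot)$ depend only on the eigenvalues $\lambda_1,\dots,\lambda_n$. The value of $c$ may change between occurrences.

## 2. Previous Works

The Oja flow is
$$\varepsilon\dot U=(I-UU^\top)A(t)U,\qquad U(0)\in\mathrm{St}(j,n).\tag{1}$$
The range of $U$ is transported by the linear equation $\varepsilon\dot x=A(t)x$. Bonnabel and Sepulchre [3] and Yamada and Ohki [4] used the flow for low-rank filtering. Tsuzuki and Ohki [5] proved bounded error for time-invariant systems. For symmetric $A$ and unit noise intensities, the LTV filter of [6] uses (1) with $j=r$ and
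$$
\begin{aligned}
d\hat x&=A\hat x\,dt+UPC_U^\top(dy-C\hat x\,dt),\\
\dot P&=A_UP+PA_U+I-PC_U^\top C_UP,
\end{aligned}\tag{2}
$$
where $A_U=U^\top AU$ and $C_U=CU$. In [6], its error is examined numerically, without outages.

The choice $\varepsilon=1$ corresponds to assimilation in the unstable subspace; see Trevisan and Palatella [7]. Frank and Zhuk [8] gave a Riccati-free observer of this kind. Tranninger et al. [9, Theorem 4.3] proved uniform exponential stability with a reduced Riccati equation. Both designs propagate all non-stable directions. The case $\varepsilon=1$ of Theorem 5(a) and the case $k=r$ of Theorem 6(a) are essentially theirs. Leakage from uncorrected into corrected directions was analyzed by Grudzien, Carrassi and Bocquet [10]. These works treat particular filters and do not give lower bounds over all gain generators.

Memory lower bounds are known for streaming regression [11] and for predicting time-invariant systems with fixed convolution filters [12]. Andersson and Yehudayoff [13] used the Borsuk–Ulam theorem to force two inputs of a continuous online algorithm into the same memory state. We use such a collision repeatedly. We also borrow convex hulls of reachable states from switched systems [14], and the device of prescribing a moving frame and solving for its generator from quantum control [15]. To our knowledge, the threshold and the memory counts below are new.

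## 3. Main Results

**The systems.** Fix $1\le r<n$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with
$$\lambda_1>\dots>\lambda_r>0>\lambda_{r+1}>\dots>\lambda_n .$$
Consider
$$dx=A(t)x\,dt+dw,\qquad dy=C(t)x\,dt+dv,$$
where $w$ and $v$ are independent standard Wiener processes in $\mathbb R^n$ and $\mathbb R^r$. The initial state is square integrable and independent of them.

Put $t_j=j(T+1)$. We call $[t_j,t_j+T)$ an *outage* and $[t_j+T,t_{j+1})$ a *window*, and write $\chi$ for the indicator of the windows. The class $\mathcal S(\omega,T)$ consists of the deterministic pairs $(A,C)$ such that:

1. $A=R\Lambda R^\top$, where $R(t)$ is orthogonal and continuously differentiable, and $\|\dot R\|\le\omega$.
2. $C=0$ on outages.
3. On windows, $C$ is continuous, $\|C\|\le2$ and $\sigma_{\min}(CR_r)\ge1$. Here $R_j$ denotes the first $j$ columns of $R$.

Let $\Pi_{\varepsilon,j}=UU^\top$, where $U$ solves (1) from $R_j(0)$. Let $\Pi_{0,j}=R_jR_j^\top$ be the instantaneous eigenprojector.

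**The filters.** Fix $\varepsilon\in[0,1]$. At time $t$, a filter may read
$$\mathcal D(t)=\big(t,A(t),C(t),\Pi_{\varepsilon,1}(t),\dots,\Pi_{\varepsilon,n-1}(t)\big).$$
A *linear filter with memory $N$* has the form
$$\dot z=f(z,\mathcal D),\qquad d\xi=F(z,\mathcal D)\xi\,dt+L(z,\mathcal D)\,dy,\qquad \hat x=J(z,\mathcal D)\xi .\tag{3}$$
The memory $z$ lies in a smooth $N$-dimensional manifold, and $z(0)$ may depend on $A(0)$. The vector $\xi$ has any finite dimension and a deterministic initial value; it is not counted.

The field $f$ is continuous, and locally Lipschitz in $z$. For each system in the class, we require that $z$ exist for all time and that $F,L,J$ be measurable and locally bounded along it. The design may depend on $\Lambda,\omega,T,\varepsilon$. Both the Kalman–Bucy filter and (2) have the form (3).

A filter is *bounded* on a system if $\sup_t\mathbb E\|x-\hat x\|^2<\infty$. It *diverges* if
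$$\limsup_{t\to\infty}t^{-1}\log\mathbb E\|x-\hat x\|^2>0.$$
Let $N_\varepsilon(\omega,T)$ be the least memory of a filter that is bounded on every system in $\mathcal S(\omega,T)$. Thus $N_0$ is the memory needed without help. For $\varepsilon>0$, $N_\varepsilon$ is the memory needed in addition to the Oja flows of all ranks.

**Tools for boundedness.** We start with a standard graph estimate, which quantifies the tracking property in [6]. Write $\Lambda=\mathrm{diag}(\Lambda_j,\Lambda_\perp)$ with $\Lambda_j$ of size $j$, and put $g=\min_i(\lambda_i-\lambda_{i+1})$.

**Proposition 1.** *Let $\varepsilon\in(0,1]$, and let $\Delta$ be continuous with $\|\Delta(t)\|\le\alpha<g/2$. Under $\dot\zeta=(\Lambda/\varepsilon+\Delta)\zeta$, the span of $e_1,\dots,e_j$ evolves into the graph of a matrix $X(t)$ satisfying*
$$\dot X=\varepsilon^{-1}(\Lambda_\perp X-X\Lambda_j)+[-X,\ I]\,\Delta\,[I;X],\qquad \|X\|\le2\varepsilon\alpha/g.\tag{4}$$

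*Proof.* The equation expresses invariance of the graph. While $\|X\|\le1$, its last term has norm at most $2\alpha$. Variation of constants from $X(0)=0$ gives $\|X\|\le2\varepsilon\alpha/g<1$, so the bound persists. ∎

Taking $\Delta=-R^\top\dot R$ gives $\Pi_{\varepsilon,j}-\Pi_{0,j}=O(\varepsilon\omega)$ for small $\omega$. The next lemma is proved in Appendix A.

**Lemma 2.** *Consider*
$$\dot a=(A_{11}-PC_1^\top C_1)a+(A_{12}-PC_1^\top C_2)b,\qquad \dot b=A_{21}a+A_{22}b,\tag{5}$$
*where the $A_{ij}$ are bounded and*
$$
\begin{gathered}
A_{12}=O(\omega),\qquad A_{21}=O(\delta),\qquad A_{22}+A_{22}^\top\le\lambda_{r+1}I,\\
\tfrac14\chi I\le C_1^\top C_1\le4\chi I,\qquad C_2=O(\chi).
\end{gathered}
$$
*Let $\lambda\le\lambda_1+1$, and let $\bar A(t)$ be symmetric with $\frac12\lambda_rI\le\bar A\le\lambda I$. Suppose that $P(0)>0$ and*
$$\dot P=\bar AP+P\bar A+I-PC_1^\top C_1P,\qquad \bar AP+P\bar A\ge A_{11}P+PA_{11}^\top .$$
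*If $\omega$ and $\delta\mathrm e^{\lambda T}$ are below a sufficiently small constant, then $P$ is bounded and (5) is uniformly exponentially stable.*

**Tools for divergence.** Within a period, we use the *local time* $s=t-t_j-T$ and the *local coordinates* $\mathrm e^{-\Lambda s}x$. While $R=I$, solutions of $\dot x=Ax$ are constant in these coordinates. Passing to the next period multiplies the coordinates by $\mathrm e^{\Lambda(T+1)}$.

The following lemma provides short rotations, called *pulses*, that move the state but leave no trace in the Oja projectors. It is proved in Appendix B.

**Lemma 3.** *Let $\varepsilon\in[0,1]$, let $\eta>0$ be below a sufficiently small constant, and put $\nu=(1-\varepsilon)\eta$. Fix one of the local intervals $[-r,-r+1],\dots,[-1,0]$. For every $n\times n$ matrix $Z$ with zero diagonal and $\|Z\|\le1$, there is a smooth orthogonal $R(s)$ on this interval, equal to $I$ near both ends, such that:*

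1. *$\dot R=O(\eta)$.*
2. *Each $\Pi_{\varepsilon,j}$ that starts at $\mathrm{diag}(I_j,0)$ ends there. These projectors and $R$ are jointly continuous in $(s,Z)$.*
3. *In local coordinates, the transition matrix of $\dot x=Ax$ is $\Phi=I+\nu Z+O(\eta^2)$.*
4. *If $Z=e_ne_1^\top$, then $R$ rotates only the $(e_1,e_n)$-plane, and $\Phi_{n1}=\nu(1+O(\eta))$.*

We always take $\eta=\gamma\omega$, so that $\nu=\gamma\delta$. The small constant $\gamma$ depends only on $\Lambda$ and is chosen before the constant $K$ of the theorems. The constants $c$ and those in $O(\cdot)$ do not depend on $\gamma$. By property 1, $\|\dot R\|\le\omega$ when $\gamma$ is small.

Assume $T\ge r+1$, and call the local time $s=-r$ a *checkpoint*. A *history* is an initial segment of a system in $\mathcal S(\omega,T)$ with $R=I$ except during pulses. Outside pulses, all histories have the same Oja projectors.

Fix a filter and a history up to a checkpoint. A *family* is a finite set $\mathcal B$ of continuations that end at the same time, outside any pulse, with the same memory $z$. For $\beta\in\mathcal B$, let $\Theta_\beta$ be the transition matrix along $\beta$ of
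$$\dot x=Ax,\qquad \dot\xi=F\xi+LCx .$$
A vector $x$ is *hidden* if
$$(x,0)\in\mathrm{conv}\{\Theta_\beta(u,0):\ \beta\in\mathcal B,\ \|u\|\le1\}.$$
The hidden vectors form a symmetric convex set, which is the unit ball at the starting checkpoint. They obey the following rule.

**(H)** Append to every member of a family each of one or two pieces that end with the same memory. Suppose that a solution of $\dot x=Ax$ along one of these pieces starts at a hidden vector and satisfies $Cx\equiv0$. Then its end value is hidden for the new family.

Indeed, the joint transition matrix along a piece is the same for all members, because their memories agree. It is linear, and it keeps $\xi=0$ along the given solution.

**Lemma 4.** *Suppose that, for every history up to a checkpoint and every $j$, some family ending $j$ periods later has a hidden vector of norm at least $c2^j$. Then the filter diverges on some system in $\mathcal S(\omega,T)$.*

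*Proof.* At the final checkpoint, $J$ is common to the family. Applying $[I,\,-J]$ to the convex combination that represents the hidden vector shows that, for some $\beta$,
$$\big\|[I,\,-J]\,\Theta_\beta\,[I;0]\big\|\ge c2^j.$$
The unit interval before the starting checkpoint lies in an outage. The process noise on this interval adds to $(x,\xi)$ a centered vector $(u,0)$ with $\mathrm{Cov}(u)\ge cI$. This vector is independent of all other random inputs, and the filter's coefficients are deterministic. Hence $\mathbb E\|x-\hat x\|^2\ge c4^j$ at the end of $\beta$.

Keep this continuation and repeat, each time with $j$ larger than the number of periods already elapsed. The concatenation is a single system on which the filter diverges. ∎

**The tuning rule.** We first treat the filter (2). Rotations in one plane are enough to make it diverge.

**Theorem 5.** *There is $K$ such that the following holds for $0<\omega\le1/K$, $T>0$ and $0<\varepsilon\le1$. Run (1)–(2) with $U(0)$ spanning the dominant $r$-dimensional eigenspace of $A(0)$ and with $P(0)>0$.*

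*(a) If $\delta\mathrm e^{\lambda_1T}\le1/K$, the filter is bounded on every system in $\mathcal S(\omega,T)$.*

*(b) If $\delta\mathrm e^{\lambda_1T}\ge K$, it diverges on some system in $\mathcal S(\omega,T)$.*

*Proof.* (a) Complete $U$ to an orthogonal matrix $[U,U_\perp]$ with $\dot U_\perp=-U\dot U^\top U_\perp$. Write the error as $Ua+U_\perp b$. Its noise-free equation is (5), with $A_{11}=A_U$, $A_{22}=U_\perp^\top AU_\perp$, $C_1=CU$, $C_2=CU_\perp$ and
$$A_{12}=(1+\varepsilon^{-1})U^\top AU_\perp,\qquad A_{21}=(1-\varepsilon^{-1})U_\perp^\top AU .$$
By Proposition 1, $UU^\top-\Pi_{0,r}=O(\varepsilon\omega)$, and so $U_\perp^\top AU=O(\varepsilon\omega)$. All hypotheses of Lemma 2 follow for small $\omega$, with $\bar A=A_U$ and $\lambda=\lambda_1$. A uniformly exponentially stable error equation with bounded gain has bounded second moment.

(b) Large $K$ forces $T\ge r+1$. We work in local coordinates, with memory $z=(U,P)$. Suppose that $\rho x_0$ is hidden at a checkpoint, where $x_0=e_1+\theta e_n$ and $|\theta|\le\nu$. Initially this holds with $\theta=0$ and $\rho=c$.

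On $[-1,0]$, use the pulse $A_+$ for $Z=e_ne_1^\top$ and its mirror image $A_-=\Sigma A_+\Sigma$, where $\Sigma=\mathrm{diag}(1,\dots,1,-1)$. Since $\Sigma$ commutes with $\Lambda$ and the coordinate projectors, the mirror image is also an admissible pulse.

At the start, $\Sigma U=U$. Therefore $U_-=\Sigma U_+$ throughout, and the two solutions $P$ coincide. At the end, $U_+=U_-$ by Lemma 3(2). The two pulses thus end with the same memory.

Their transition matrices satisfy $\Phi_-=\Sigma\Phi_+\Sigma$. By (H), convexity and Lemma 3, the vectors
$$\rho\Phi_+x_0=\rho\big(e_1+O(\gamma)\big),\qquad \tfrac\rho2(\Phi_+-\Phi_-)x_0=\rho\nu\big(e_n+O(\gamma)\big)$$
are hidden. Both lie in the $(e_1,e_n)$-plane. For small $\gamma$, the disc of radius $\rho\nu/2$ in this plane is therefore hidden.

On the window, take $R=I$ and the admissible output matrix
$$C(s)=[I_r,\ 0]-\mathrm e^{(\lambda_1-\lambda_n)(s-1)}e_1e_n^\top .$$
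It annihilates the solution with local coordinates $e_1+\mathrm e^{\lambda_1-\lambda_n}e_n$. By (H), the vector $\rho^+(e_1+\theta^+e_n)$ is hidden at the next checkpoint, where
$$\rho^+=c\nu\mathrm e^{\lambda_1T}\rho\ge c\gamma K\rho,\qquad \theta^+=\mathrm e^{-(\lambda_1-\lambda_n)T}\le\delta/K .$$
For large $K$, we have $\rho^+\ge2\rho$ and $\theta^+\le\nu$. Induction and Lemma 4 finish the proof. ∎

Up to constants, the safe values of $\varepsilon$ are those within $\omega^{-1}\mathrm e^{-\lambda_1T}$ of one. Only $\varepsilon=1$ is safe for all outage lengths.

**The minimal memory.** The next theorem determines how much additional memory is needed to repair the failure.

**Theorem 6.** *Let $n\ge2r$. There is $K$ such that the following holds for $0<\omega\le1/K$, $T>0$ and $0\le\varepsilon\le1-\omega$.*

*(a) If $0\le k\le r$ and $\delta\mathrm e^{\lambda_{k+1}T}\le1/K$, then*
$$N_\varepsilon(\omega,T)\le k(n-k).$$
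*The memory can be taken to be $z=\Pi_{1,k}$.*

*(b) Let $k,m\in\{1,\dots,r\}$ and $\delta^m\mathrm e^{\lambda_kT}\ge K$. Then*
$$N_\varepsilon(\omega,T)\ge\min\{k(n-k),\ (k+m-1)(n-k-r+1)\}.\tag{6}$$
*Every filter with smaller memory diverges on some system in $\mathcal S(\omega,T)$.*

*Proof of (a).* The projector $z=\Pi_{1,k}$ solves $\dot z=(I-z)Az+zA(I-z)$ on the Grassmann manifold, whose dimension is $k(n-k)$. We construct a gain $L$ for $d\hat x=A\hat x\,dt+L(dy-C\hat x\,dt)$.

In the coordinates $\zeta=R^\top x$, the drift is $\Lambda+O(\omega)$. The range of $\Pi_{\varepsilon,r}$ is the graph of some $X=O(\varepsilon\omega)$. Subtract $X$ times the first $r$ coordinates from the last $n-r$. By (4), the drift remains $\Lambda+O(\omega)$, and its lower left block becomes
$$(1-\varepsilon^{-1})(\Lambda_\perp X-X\Lambda_r)=O(\delta).$$
For $\varepsilon=0$, we have $X=0$ and this block is $O(\omega)=O(\delta)$.

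Apply Proposition 1 to the new drift, with parameter $1$ and $j=k$. The range of $\Pi_{1,k}$ is the graph of some $Y=O(\omega)$. Subtract $Y$ times the first $k$ coordinates from the others. Call the resulting coordinates $(q,a,b)$, of sizes $k$, $r-k$ and $n-r$.

The drift is still $\Lambda+O(\omega)$. Its blocks from $q$ to $(a,b)$ vanish, because the graph of $Y$ is invariant. The block from $a$ to $b$ has changed by $O(\omega^2)$. It is still $O(\delta)$, since $\omega\le1-\varepsilon$.

The coordinate subspaces of $q$ and $a$ are
$$E_1=\mathrm{ran}\,\Pi_{1,k},\qquad E_2=\mathrm{ran}\,\Pi_{\varepsilon,r}\cap\ker\Pi_{0,k}.$$
Both are determined by $(z,\mathcal D)$. On windows, $C:E_1\oplus E_2\to\mathbb R^r$ has an inverse of norm $O(1)$. Let $L_1,L_2$ be its components in $E_1,E_2$. Set $L=0$ on outages and $L=\kappa L_1+p(t)L_2$ on windows, where
$$\kappa=(\lambda_1+2)(T+1),\qquad \dot p=2\lambda p+1-\chi p^2,\qquad p(0)=1.$$
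The constant $\lambda=\lambda_{k+1}+O(\omega)$ is chosen so that the $a$-block of the drift satisfies $A_{11}+A_{11}^\top\le2\lambda I$ throughout the class. The function $p$ depends only on time and uses no memory.

For $k<r$, the $(a,b)$-part of the noise-free error obeys (5) with $C_1=\chi I$, $P=pI$ and $\bar A=\lambda I$. The hypothesis gives $\mathrm e^{\lambda_{k+1}T}\le\omega^{-2}$. Hence $\omega T=O(1)$ and $\mathrm e^{\lambda T}=O(\mathrm e^{\lambda_{k+1}T})$, so Lemma 2 applies. For $k=r$, both $a$ and $L_2$ are absent, and $b$ decays by itself.

The $q$-equation, absent if $k=0$, has drift $\Lambda_k+O(\omega)-\kappa\chi I$. This drift is uniformly exponentially stable, and the coupling from $(a,b)$ is bounded. The whole error equation is therefore uniformly exponentially stable, with bounded gain. ∎

*Proof of (b).* We use Lebesgue's covering theorem [16]: if no member of a finite open cover of a $d$-dimensional cube meets two opposite faces, then some point belongs to at least $d+1$ members. It has the following consequence.

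**(L)** A continuous map from a $d$-dimensional cube to a manifold of dimension $N<d$ takes the same value at two points on opposite faces.

Otherwise, the images of each pair of opposite faces would be disjoint compact sets. The image of the cube would have a finite open cover of multiplicity at most $N+1$, with no member meeting both sets of a pair. Its pullback would contradict the theorem.

Fix a filter whose memory $N$ is below the bound (6). Again $T\ge r+1$ for large $K$, and we use local coordinates. Suppose that, at a checkpoint,
$$\text{the columns of }\rho[I_k;X]\text{ are hidden, with }\|X\|\le1.\tag{7}$$
This holds initially with $X=0$ and $\rho=c$. We reproduce (7) one period later with $2\rho$ in place of $\rho$. Lemma 4 then proves the claim.

*Step 1: each pulse hides one more direction.* For $l=k,\dots,k+r$, we construct $M_l\in\mathbb R^{n\times l}$ after $l-k$ pulses, with three properties:

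- Its singular values lie in $[c_l,1/c_l]$, where $c_l>0$ depends only on $\Lambda$.
- Its first $k$ columns equal $[I;X]+O(\gamma)$.
- Its $i$th column, multiplied by $\rho\nu^{o_i}$, is hidden, where $o_i=\min\{\max\{i-k,0\},m\}$.

Start with $M_k=[I;X]$. Given $M_l$ with $l<k+r$, put $j=\min\{l,k+m-1\}$. Then
$$N<j(n-l).\tag{8}$$
For $l\ge k+m-1$, this follows directly from the choice of $N$. For smaller $l$, it follows from concavity of $l(n-l)$ on $[k,k+m-1]$.

Let $M'$ consist of the first $j$ columns of $M_l$. Choose $Y\in\mathrm{St}(n-l,n)$ with $Y^\top M_l=0$. We claim that
$$Z\mapsto Y^\top ZM'$$
maps the zero-diagonal matrices onto $\mathbb R^{(n-l)\times j}$. If $\Xi$ is orthogonal to the image, then $Y\Xi M'^\top$ is diagonal. Its square is zero because $M'^\top Y=0$. It therefore vanishes, and $\Xi=0$.

The admissible pairs $(M_l,Y)$ lie in a compact set on which this surjectivity holds. So there is a linear right inverse $\Xi\mapsto Z(\Xi)$ of norm $O(1)$. Choose a constant $\alpha>0$ such that $\|Z(\Xi)\|\le1$ on the cube $[-\alpha,\alpha]^{(n-l)\times j}$.

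The memory after the pulse for $Z(\Xi)$ is continuous in $\Xi$, by Lemma 3(2) and continuous dependence for differential equations. By (8) and (L), two points $\Xi,\Xi'$ on opposite faces give the same memory. They differ by $2\alpha$ in an entry of some column $i\le j$.

Append these two pulses, with transition matrices $\Phi,\Phi'$. Since $\eta^2/\nu=\gamma\omega/(1-\varepsilon)\le\gamma$, Lemma 3 gives
$$h:=\frac{(\Phi-\Phi')M'e_i}{2\nu}=\tfrac12Z(\Xi-\Xi')M'e_i+O(\gamma).$$
Thus $h=O(1)$, and $\|Y^\top h\|\ge\alpha/2$ for small $\gamma$.

Put $M_{l+1}=[\Phi M_l,\ h]$. The first two properties follow from these bounds and $\Phi=I+O(\gamma)$. The old columns retain the third by (H). Before the pulse, $\rho\nu^{j-k}M'e_i$ was hidden. Hence $\rho\nu^{j-k+1}h$ is hidden afterwards, and $j-k+1=o_{l+1}$. This completes the induction.

*Step 2: $k$ hidden directions pass through the window.* Let $E=\mathrm{ran}\,M_{k+r}$. Every vector in $E$ of norm at most $c\rho\nu^m$ is hidden. Since $\dim E=k+r$, there is $W\in\mathrm{St}(k,n)$ with range in $E$ whose first $r$ rows vanish.

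Let $M''$ consist of the first $k$ columns of $M_{k+r}$. For small $\gamma$, we have $\|M''\|\le2$, and its top $k\times k$ block has least singular value at least $1/2$. Put
$$H=W+\alpha_0M'',\qquad \alpha_0=\tfrac14\mathrm e^{\lambda_n-\lambda_1},$$
and split $H=[H_1;H_2]$ after row $r$. Then $\|H_1\|\le2\alpha_0$ and $\sigma_{\min}(H_2)\ge1/2$. Hence $D=H_1(H_2^\top H_2)^{-1}H_2^\top$ satisfies $\|D\|\le4\alpha_0$ and $[I_r,\,-D]H=0$.

On the window, take $R=I$ and
$$C(s)=\mathrm e^{\Lambda_rs}[I_r,\,-D]\,\mathrm e^{-\Lambda s}.$$
Its first block is $I_r$ and its second has norm at most one, so it is admissible. Also $C(s)\mathrm e^{\Lambda s}H=0$. By (H), the hidden vectors in the range of $H$ remain hidden.

*Step 3: the outage amplifies them.* The top $k\times k$ block of $H$ has least singular value at least $\alpha_0/2$. So the range of $H$ is the graph of some $X'=O(1)$, and $c\rho\nu^m[I;X']u$ is hidden for all $\|u\|\le1$. We have
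$$\mathrm e^{\Lambda(T+1)}[I;X']=[I;X^+]\,\mathrm e^{\Lambda_k(T+1)},\qquad \|X^+\|\le\mathrm e^{-gT}\|X'\| .$$
Since $T\ge\lambda_1^{-1}\log K$, large $K$ gives $\|X^+\|\le1$. Thus (7) holds at the next checkpoint with
$$\rho^+=c\nu^m\mathrm e^{\lambda_kT}\rho\ge c\gamma^rK\rho\ge2\rho .\qquad ∎$$

**Corollary 7.** *Let $n\ge2r$. Fix $\varepsilon\in[0,1)$ and $\tau>0$ with $\tau\lambda_i\ne1$ for all $i$. Put $k=\#\{i:\tau\lambda_i>1\}$ and $T=\tau\log(1/\omega)$. For all sufficiently small $\omega$,*
$$k(n-k)-k(r-1)\le N_\varepsilon(\omega,T)\le k(n-k).$$
*Moreover, $N_\varepsilon(\omega,T)=k(n-k)$ in each of the following cases:*

1. *$k=0$ or $r=1$;*
2. *$k\ge1$, $\tau\lambda_k>2$ and $n\ge(k+1)r-1$;*
3. *$k\ge1$, $\tau\lambda_k>r$ and $n\ge2k+r-1$.*

*Proof.* We have $\delta^m\mathrm e^{\lambda_iT}=(1-\varepsilon)^m\omega^{m-\tau\lambda_i}$. Theorem 6 with $m=1$ gives the bounds and case 1. For $r\ge2$, take $m=2$ in case 2 and $m=r$ in case 3. The second entry of the minimum in (6) then exceeds the first by $n-(k+1)r+1$ and by $(r-1)(n-2k-r+1)$, respectively. Both numbers are nonnegative in the corresponding cases. ∎

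Theorem 6 also covers long outages at a fixed small speed. If $n\ge3r-1$ and $\varepsilon\le1-\omega$, then for all sufficiently large $T$,
$$N_\varepsilon(\omega,T)=N_0(\omega,T)=r(n-r),\qquad N_1(\omega,T)=0.$$
The last equality holds because the filter in part (a) with $k=r$ remembers only $\Pi_{1,r}$.

## 4. Examples

The meaning of $\delta$ is visible when $n=2$ and the rotation speed is constant. With a suitable orientation, the angle $\theta$ by which the Oja flow lags behind the dominant eigenvector satisfies
$$\dot\theta=\omega-\frac{\lambda_1-\lambda_2}{2\varepsilon}\sin2\theta .$$
For small $\omega$, the steady lag is $\varepsilon\omega/(\lambda_1-\lambda_2)$ to first order. Growing solutions of $\dot x=Ax$ have the lag obtained at $\varepsilon=1$. The correction direction therefore misses the growing error by an angle of about $\delta/(\lambda_1-\lambda_2)$.

Next take $n=10$, $r=2$, $\lambda_1=3$ and $\lambda_2=1$, with eight distinct negative eigenvalues. Fix $\varepsilon\in(0,1)$ and let $T=\tau\log(1/\omega)$. For each fixed $\tau$ and sufficiently small $\omega$, Theorem 5 and Corollary 7 give the following.

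| Range of $\tau$ | Filter (2), worst case | $N_\varepsilon$ and $N_0$ |
|---|---|---|
| $0<\tau<1/3$ | bounded | $0$ |
| $1/3<\tau\le2/3$ | diverges | $8$ or $9$ |
| $2/3<\tau<1$ | diverges | $9$ |
| $1<\tau\le2$ | diverges | $14$ to $16$ |
| $\tau>2$ | diverges | $16$ |

The full Riccati equation has $55$ states. In the third row, a rank-one flow with $\varepsilon=1$ is an optimal memory, although two modes are unstable.

## 5. Conclusion

For slowly rotating symmetric systems with simple eigenvalues and periodic outages, we located the stability threshold of the Oja-flow-based filter up to constant factors. Away from the transition values, we also determined the minimal memory of the filters (3) to within $k(r-1)$ states, and exactly in the cases of Corollary 7. A memory of size $k(n-k)$ is provided by the rank-$k$ Oja flow run at the system's own time scale.

The results are worst-case statements, and the divergent system depends on the filter. They count stored states, not arithmetic operations. The exact memory in the remaining ranges is open, as are the corresponding counts for randomized filters and for filters that are nonlinear in the measurements.

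## Appendix A. Proof of Lemma 2

Almost everywhere, the extreme eigenvalues of $P$ satisfy
$$\dot p_{\max}\le2\lambda p_{\max}+1-\tfrac14\chi p_{\max}^2,\qquad \dot p_{\min}\ge\lambda_rp_{\min}+1-4\chi p_{\min}^2 .$$
By scalar comparison, both lie in a fixed compact subinterval of $(0,\infty)$ at the end of each window, whatever their earlier values.

Define the periodic function $\pi(t)$ to be $\mathrm e^{-\lambda_r(t-t_j)/2}$ on the $j$th outage and $1$ on windows. Its integral over a period is $O(1)$, and $\chi\le\pi$. The same scalar inequalities give, for $t\ge t_1$,
$$\|P\|=O(\mathrm e^{2\lambda T}),\qquad \|P^{-1/2}\|=O(\pi).$$

Let $V=a^\top P^{-1}a$ and $W=\|b\|^2$. The hypotheses on $P$ yield
$$\dot V\le-\|P^{-1}a\|^2-\|C_1a\|^2+2a^\top P^{-1}A_{12}b-2(C_1a)^\top C_2b .$$
The third term is $O(\omega\pi)(V+W)$. The fourth is at most $\frac12\|C_1a\|^2+O(\chi)W$. Moreover,
$$\|P^{-1}a\|^2+\tfrac12\|C_1a\|^2\ge\|P^{-1}a\|\,\|C_1a\|\ge\tfrac12\chi V .$$
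Put $\mu=|\lambda_{r+1}|$. Using also $\|a\|^2\le\|P\|V$, we obtain a constant $K_1$ such that
$$\dot V\le(K_1\omega\pi-\tfrac12\chi)V+K_1\pi W,\qquad \dot W\le-\tfrac12\mu W+K_1\delta^2\mathrm e^{2\lambda T}V .\tag{9}$$

Let $\sigma=\min\{\mu/4,\ 1/(8(T+1))\}$. Take $\omega$ so small that the integral of $K_1\omega\pi$ over a period is at most $1/8$. Consider
$$\dot\varphi=(\sigma+K_1\omega\pi-\tfrac12\chi)\varphi+K_1\pi .$$
Its homogeneous multiplier is at most $\mathrm e^{-1/4}$ over a period, and at most $\mathrm e^{1/4}$ over any shorter interval. It therefore has a positive periodic solution $\varphi=O(1)$.

If $\delta\mathrm e^{\lambda T}$ is small enough, then $K_1\delta^2\mathrm e^{2\lambda T}\varphi\le\mu/4$. In that case $\mathrm e^{-\sigma t}(\varphi,1)$ is a supersolution of (9). The off-diagonal coefficients in (9) are nonnegative, so comparison applies from any starting time $t\ge t_1$. Hence $V+W$ decays uniformly exponentially. Since $P$ is bounded above and below, the same holds for $(a,b)$. The initial interval $[0,t_1]$ affects only the constant. ∎

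## Appendix B. Proof of Lemma 3

Let $\mathrm{low}(\cdot)$ denote the strictly lower triangular part. Consider the map $S\mapsto\mathrm{low}(S\Lambda S^\top)$ on the orthogonal group. Its derivative at $I$ sends a skew matrix $\Gamma$ to $\big((\lambda_j-\lambda_i)\Gamma_{ij}\big)_{i>j}$. This derivative is invertible, so the map has a smooth local inverse.

For $i>j$, put $g_{ij}=\lambda_j-\lambda_i>0$. Choose a smooth skew matrix function $\Gamma(s)$, supported in the interior of the given interval, with
$$\int\mathrm e^{g_{ij}s}\dot\Gamma_{ij}\,ds=-Z_{ij},\qquad \int\mathrm e^{-g_{ij}s}\dot\Gamma_{ij}\,ds=\frac{1-\varepsilon}{1+\varepsilon}Z_{ji}.\tag{10}$$
After integration by parts, these conditions prescribe the pairings of $\Gamma_{ij}$ with the independent functions $\mathrm e^{\pm g_{ij}s}$. We can thus take $\Gamma_{ij}$ to be a combination of two fixed smooth functions, with coefficients linear in the right-hand sides. Then $\Gamma$ and its first two derivatives are $O(1)$.

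Set $Q=\exp(\eta\Gamma)$ and $\Omega=Q^\top\dot Q=\eta\dot\Gamma+O(\eta^2)$. Use the local inverse to define $S(s)$ by
$$B:=S\Lambda S^\top,\qquad \mathrm{low}(B)=\varepsilon\,\mathrm{low}(\Omega),$$
and put $R=QS$. Then $A=QBQ^\top$, and $R=I$ near both ends. Property 1 follows from $\dot Q=O(\eta)$ and $\dot\Omega=O(\eta)$.

For $\varepsilon>0$, the equation $\varepsilon\dot x=Ax$ has drift $B/\varepsilon-\Omega$ in the frame $Q$. This matrix is upper triangular. Hence $\Pi_{\varepsilon,j}=Q\,\mathrm{diag}(I_j,0)\,Q^\top$ for every $j$. The same formula holds for $\varepsilon=0$, because then $S=I$. This proves property 2.

Now let $\dot x=Ax$, and use the coordinates $\mathrm e^{-\Lambda s}Q^\top x$. They agree with the local coordinates at both ends. The drift becomes $\mathrm e^{-\Lambda s}(B-\Omega-\Lambda)\mathrm e^{\Lambda s}$. Its diagonal is $O(\eta^2)$, because commutators with $\Lambda$ have zero diagonal. For $i>j$, its $(i,j)$ and $(j,i)$ entries are exactly
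$$-(1-\varepsilon)\mathrm e^{g_{ij}s}\Omega_{ij}\qquad\text{and}\qquad(1+\varepsilon)\mathrm e^{-g_{ij}s}\Omega_{ij}.$$
The drift is $O(\eta)$, and by (10) its integral is $\nu Z+O(\eta^2)$. The Peano–Baker series gives property 3.

Finally, let $Z=e_ne_1^\top$. Then $Q$ rotates only the $(e_1,e_n)$-plane, and $\Omega=\eta\dot\Gamma$ exactly. The equation for $S$ can be solved within this plane, so by local uniqueness $S$ also rotates only this plane. In the coordinates above, the solution $\zeta$ starting at $e_1$ satisfies
$$\zeta_1=1+O(\eta),\qquad \dot\zeta_n=O(\eta^2)\zeta_n-\nu\,\mathrm e^{g_{n1}s}\dot\Gamma_{n1}\zeta_1 .$$
Variation of constants and (10) give $\Phi_{n1}=\nu(1+O(\eta))$. ∎
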